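\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Sh}{\mathbf{S}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\yL}{\underline{y}}
\newcommand{\yR}{\bar{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\COR}{\mathrm{COR}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\LARGE\bf An exact moment approach for optimizing entropy solutions to one-dimensional convex scalar conservation laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
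\maketitle

\begin{abstract}
We study how to choose the initial datum of a scalar conservation law so as to minimize a possibly nonconvex integral cost of its entropy solution. The relaxation by entropy measure-valued solutions has a gap for this problem. In one space dimension, for data in a fixed bounded range and a uniformly convex polynomial flux, we close the gap by adding a linear coagulation equation for shocks. The resulting linear system involves seven measures on compact semi-algebraic sets of dimension at most five. It describes exactly the closed convex hull of the occupation measures of entropy solutions, with no bound on their total variation or number of shocks. For polynomial costs, its moment-SOS hierarchy converges to the global optimum at an algebraic rate. In two or more space dimensions, for a genuinely nonlinear polynomial flux, the situation is different: a semidefinite relaxation with a fixed feasible set and an objective linear in the cost needs size $\exp(\eps^{-c})$ to be $\eps$-accurate for all normalized Lipschitz costs.
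\end{abstract}

\section{Introduction}

The subject of this paper is global optimization over the entropy solutions of
\begin{equation}\label{pde}
\partial_t u+\partial_x f(u)=0,\qquad u(0,\cdot)=u_0,
\end{equation}
with $u_0$ as the decision variable. Inverse design, tracking and data assimilation all take this form. These problems are nonconvex in general, and shocks make them nonsmooth, so descent methods such as \cite{CPZ} do not certify global optimality.

For ordinary differential equations there is a general remedy. The occupation measures of trajectories satisfy the linear Liouville equation, and every solution of that equation is a mixture of relaxed trajectories \cite{Vinter}. Optimal control is therefore a linear problem on measures, which the moment-SOS (sums of squares) hierarchy of semidefinite programs solves \cite{LHPT,Lasserre}. We ask which linear equation plays this role for \eqref{pde}.

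\textbf{Measure-valued solutions} Marx, Weisser, Henrion and Lasserre \cite{MWHL} applied the hierarchy to the entropy measure-valued (mv) solutions of DiPerna \cite{DiPerna}. When $u_0$ is prescribed, the entropy mv solution is concentrated on the graph of the entropy solution, and the hierarchy converges to it. See \cite{CMNS} for parameter-dependent data. The conclusion of \cite{MWHL} proposes to use the linear formulation for control and inverse problems. There the initial measure is free, and entropy mv solutions with non-concentrated data are not unique \cite{FKMT}. In fact they need not be mixtures of entropy solutions, and the relaxed optimal value can be wrong (Proposition \ref{gap}).

\textbf{The relaxation gap} Occupation measure relaxations of controlled PDEs were introduced in general form in \cite{KHL}, and they can have a gap \cite{KRZ}. The recent concentration theorem of \cite{LFFHK} for semilinear parabolic equations concerns prescribed data and no control. Exact formulations are available with measures on function spaces \cite{CHMS}, and statistical solutions use correlations of all orders \cite{FLM}; in both cases there are infinitely many variables. For \eqref{pde} with convex flux, a particular terminal cost reduces to a convex projection \cite{AGG}, and the data that reach a given profile are characterized in \cite{CP}. We are not aware of an earlier exact description, by measures in finitely many variables, of the mixtures of entropy solutions of \eqref{pde}.

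\textbf{Contribution} We add to the formulation of \cite{MWHL} measures that record shocks and their binary mergers, and we link them by a linear coagulation equation. Let $f$ be a polynomial with $f''>0$ on the compact range of the data.
\begin{itemize}
\item The enlarged system describes exactly the closed convex hull of the occupation measures of entropy solutions. Hence there is no gap for any continuous initial, running and terminal costs (Theorem \ref{main}).
\item For polynomial costs, a relaxation order polynomial in $1/\eps$ and in the degree of the cost gives the global optimum within $\eps$ (Theorem \ref{rate}).
\item The restriction to one space variable is essential. For genuinely nonlinear polynomial fluxes in several variables, semidefinite relaxations that serve all Lipschitz costs, in the sense of Definition \ref{model}, have size at least $\exp(\eps^{-c})$ (Theorem \ref{dim}).
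\end{itemize}
The mechanism is that the shocks of a convex law form a forest. The past of a shock fills a triangle, and this triangle affects the rest of the solution only through the position and the two states of the shock. Dynamic programming is thus possible with four state variables. The main work is to turn its value function into a polynomial certificate whose errors are proportional to the size of each shock, so that they can be summed over arbitrarily many shocks.

Coagulation equations for shocks appear in the kinetic theory of Menon and Srinivasan \cite{MS} and of Kaspar and Rezakhanlou \cite{KR}, where a Markov property closes the collision term quadratically. Here the collision measure is a free unknown, weighted in the spirit of Glimm's interaction functional \cite{Glimm}. Proving exactness through smooth subsolutions of Bellman inequalities is classical for ordinary differential equations \cite{Vinter}. The rate uses the effective Positivstellensatz of \cite{BM}, and the lower bound is a reduction to \cite{LRS}.

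\textbf{Outline} Section \ref{s2} defines the notions of solutions and states the main theorem. Section \ref{s3} derives it from a result on certificates and analyzes the hierarchy. Section \ref{s4} deals with several space variables, and Section \ref{s5} lists open questions. The two long proofs are in the appendices.

\textbf{Notation} Measures are finite and nonnegative. The letters $C$ and $c$ denote large and small positive constants, which depend only on the flux and the domains and may change from line to line. For a function $h$, $\|h\|$ is the maximum of its supremum norm and its Lipschitz constant. We write $\lambda=f'$ and $\lambda[p,q]=(\lambda(p)-\lambda(q))/(p-q)$.

\section{Notions of solutions}\label{s2}

\subsection{Entropy solutions and the control problem}

Let $\T=[0,T]$, $\X=[L,R]$ and $\Y=[\yL,\yR]$ be nondegenerate intervals. In Sections \ref{s2} and \ref{s3}, $f$ is a polynomial with $f''>0$ on $\Y$. We refer to \cite{Dafermos} for the standard theory of \eqref{pde}.

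A \emph{control} is a measurable function $u_0:\X\to\Y$, extended by $\yL$ to the left of $\X$ and by $\yR$ to the right. This extension is only a normalization: on a given bounded window, every $\Y$-valued entropy solution on the line is obtained in this way once $\X$ is large enough. The entropy solution $u$ is constant on each side of
\[
\Omega=\{(t,x):t\in\T,\ x\in\Omega_t\},\qquad \Omega_t=[L+t\lambda(\yL),R+t\lambda(\yR)].
\]

A \emph{potential} is a Lipschitz function $\Phi$ on an interval, with $\Phi'\in\Y$ almost everywhere. Put $f^*(v)=\max_{y\in\Y}(yv-f(y))$ and
\[
\Theta_{t,x}(\xi)=\min_{y\in\Y}\big(tf(y)-y(x-\xi)\big),
\]
which equals $-tf^*((x-\xi)/t)$ for $t>0$. For a potential on $[a,b]$, the Hopf--Lax formula
\begin{equation}\label{HL}
\Phi^{ab}(t,x)=\min_{\xi\in[a,b]}(\Phi-\Theta_{t,x})(\xi),\qquad u^{ab}=\partial_x\Phi^{ab}
\end{equation}
gives the entropy solution with datum $\Phi'$, extended by $\yL$ and $\yR$. Its value is $(f^*)'((x-\xi)/t)$ for a minimizer $\xi$. We call $u^{aa}$ the \emph{fan} at $a$.

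If $u,v$ come from potentials $\Phi,\Psi$ on $\R$, then on a fixed bounded interval $I$
\begin{equation}\label{stab}
\|u(t)-v(t)\|_{L^1(I)}\le C\big(\|\Phi-\Psi\|_\infty/t\big)^{1/2},\qquad 0<t\le T+1.
\end{equation}
To see this, integrate $\int_I(u-v)^2$ by parts. The Hopf--Lax formula contracts the supremum norm, and Oleinik's inequality bounds the variations on $I$ by $C/t$.

The \emph{occupation measures} $\nu_0^u,\nu^u,\nu_T^u$ are the Lebesgue measures of $\X,\Omega,\Omega_T$ lifted to the graphs of $u_0,u,u(T,\cdot)$. They are supported on
\[
\K_0=\X\times\Y,\qquad \K=\Omega\times\Y,\qquad \K_T=\{(x,y):y\in\Y,\ x-T\lambda(y)\in\X\}.
\]
For a continuous cost $\h=(h_0,h,h_T)$, the control problem is
\begin{equation}\label{ocp}
J^*(\h)=\inf_{u_0}J_\h(u),\qquad J_\h(u)=\int h_0\,d\nu_0^u+\int h\,d\nu^u+\int h_T\,d\nu_T^u .
\end{equation}
Estimate \eqref{stab} has two consequences. First, $(\nu^u,\nu_T^u)$ is a weak-$*$ continuous function on the compact set of potentials on $\X$ with $\Phi(L)=0$. Second, $J^*$ does not change if $h_0$ is replaced by its convex envelope in $y\in\Y$. Indeed, one approximates a control by a step function, and then oscillates rapidly on each step between two values that realize the envelope.

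\subsection{Measure-valued solutions}

To a test function $\varphi(t,x,y)$ we associate the entropy flux $\psi(t,x,y)=\int_{\yL}^y\lambda(w)\varphi_y(t,x,w)\,dw$. The conservation law and the entropy inequalities can be written in kinetic form \cite{LPT}, with a defect measure $\omega$ on $\K$:
\begin{equation}\label{E1}
\int\varphi(0,\cdot)\,d\nu_0+\int(\varphi_t+\psi_x)\,d\nu-\int\varphi(T,\cdot)\,d\nu_T-\int\varphi_{yy}\,d\omega
=\int_0^T\big[\psi-\lambda\varphi\big]_{(t,L+t\lambda(\yL),\yL)}^{(t,R+t\lambda(\yR),\yR)}dt .
\end{equation}
An \emph{entropy mv solution} with free initial measure is a triple $(\nu_0,\nu,\nu_T)$ with Lebesgue marginals on $\X,\Omega,\Omega_T$ that satisfies \eqref{E1}, for some $\omega$ and all polynomials $\varphi$. The occupation measures of an entropy solution have this property.

\begin{proposition}[Gap of the mv relaxation]\label{gap}
For the Burgers equation, there is a polynomial running cost whose infimum over entropy mv solutions is strictly less than $J^*$.
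\end{proposition}

\begin{proof}
Take $f(y)=y^2/2$, $\Y=[-1,1]$, $\X=[-2,2]$, $T=1$ and
\[
h=(1-|x|)_+\big[(\tfrac12-t)_+(1-y^2)+(t-\tfrac12)_+\,y^2\big]\ge0.
\]
Let $u^\pm$ come from the controls $\pm1$. Use the Young measure $(\delta_{u^+}+\delta_{u^-})/2$ up to time $1/2$, and afterwards the entropy solution issued from its mean. By Jensen's inequality this is an entropy mv solution, and its cost is zero.

An entropy solution with zero cost would satisfy, for $|x|<1$, $|u|=1$ before time $1/2$ and $u=0$ after it. This contradicts continuity in time with values in $L^1_{\rm loc}$. The infimum is attained by compactness, so $J^*>0$. The gap persists under uniform approximation of $h$ by a polynomial.
\end{proof}

\subsection{Coagulating solutions}

A \emph{shock state} is a point $z=(t,x,p,q)$, where $p\ge q$ are the left and right values. Its \emph{feet}, \emph{mass} and speed are the polynomials
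\[
a=x-t\lambda(p),\qquad b=x-t\lambda(q),\qquad m=b-a,\qquad \sigma=\frac{f(p)-f(q)}{p-q}.
\]
Define the compact basic semi-algebraic sets
\begin{gather*}
\Sh=\{z:\ t\in\T,\ \yR\ge p\ge q\ge\yL,\ a\ge L,\ b\le R\},\qquad \Sh_T=\{(x,p,q):(T,x,p,q)\in\Sh\},\\
\M=\{(t,x,p,r,q):\ (t,x,p,q)\in\Sh,\ p\ge r\ge q\}.
\end{gather*}
A shock that moves at speed $\sigma$ and keeps its feet follows the vector field
\[
A=\partial_t+\sigma\,\partial_x+\frac{\sigma-\lambda(p)}{t\lambda'(p)}\,\partial_p+\frac{\sigma-\lambda(q)}{t\lambda'(q)}\,\partial_q,\qquad Aa=Ab=0.
\]
The merger of the shocks $(p,r)$ and $(r,q)$ at $(t,x)$ is described by the operator
\[
BW=\lambda[p,r]\,\frac{W(p,q)-W(p,r)}{r-q}+\lambda[r,q]\,\frac{W(p,q)-W(r,q)}{p-r},
\]
where the arguments $(t,x)$ are omitted. It is designed so that $V=tmW$ satisfies
\begin{equation}\label{cob}
V(p,q)-V(p,r)-V(r,q)=t^2(p-r)(r-q)\,BW .
\end{equation}

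We also use test functions $g(t,\xi,y)$ and $\gamma(\xi,y)$ of a foot $\xi$ and a value $y$. In integrals against $\nu$ or $\nu_T$, their partial derivatives are evaluated at $\xi=x-t\lambda(y)$. Their jumps across a shock are $[g]=g(t,b,q)-g(t,a,p)$ and $[\gamma]=\gamma(b,q)-\gamma(a,p)$.

\begin{definition}[Coagulating solution]
A coagulating solution consists of seven measures $\nu_0,\nu,\nu_T,\omega,\rho,\rho_T,\kappa$, on $\K_0,\K,\K_T,\K,\Sh,\Sh_T,\M$ respectively, that satisfy \eqref{E1} and
\begin{align}
\int\frac{g_y}{\lambda'(y)}\,d\nu+\int\frac{t[g]}{m}\,d\rho&=\int_0^Tt\,\big(g(t,R,\yR)-g(t,L,\yL)\big)\,dt,\label{E2}\\
\int\frac{\gamma_y}{T\lambda'(y)}\,d\nu_T+\int\frac{[\gamma]}{m}\,d\rho_T&=\gamma(R,\yR)-\gamma(L,\yL),\label{E3}\\
\int A(tW)\,d\rho+\int BW\,d\kappa-\int TW(T,\cdot)\,d\rho_T&=0\label{E4}
\end{align}
for all polynomials $\varphi,g,\gamma$ and $W=W(t,x,p,q)$.
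\end{definition}

Equations \eqref{E2} and \eqref{E3} say that fans and shocks tile each time slice. Equation \eqref{E4} is the coagulation equation: shocks move along $A$ and merge, and they never split. The singularities at $t=0$ and $p=q$ cancel. Every integrand is a polynomial divided by a product of the factors $\lambda'(y),\lambda'(p),\lambda'(q),\lambda[p,q]$, which are positive on the supports. For the Burgers equation these factors equal one.

\begin{theorem}[Superposition principle]\label{main}
Let $f$ be a polynomial with $f''>0$ on $\Y$.
\begin{itemize}
\item[(i)] The triples $(\nu_0,\nu,\nu_T)$ of coagulating solutions form exactly the weak-$*$ closed convex hull of the triples $(\nu_0^u,\nu^u,\nu_T^u)$, as $u_0$ ranges over all controls.
\item[(ii)] For each coagulating solution there is a probability measure $\mathbb P$ on controls such that $(\nu,\nu_T)=\int(\nu^u,\nu_T^u)\,d\mathbb P$.
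\item[(iii)] For every continuous cost, $J^*(\h)$ is the minimum of $\int h_0\,d\nu_0+\int h\,d\nu+\int h_T\,d\nu_T$ over coagulating solutions.
\end{itemize}
\end{theorem}

The measure $\nu_0$ is absent from (ii) because it may also describe oscillations of the datum, which disappear at once for $t>0$.

\section{A convex optimization approach for the control problem}\label{s3}

Write $\mu_1,\dots,\mu_7$ for the seven measures and $\Xi=(\varphi,g,\gamma,W)$ for the test functions. The sum of \eqref{E1}, \eqref{E2}, \eqref{E3} and \eqref{E4} has the form
\begin{equation}\label{abs}
\sum_{i=1}^7\int\Lop_i\Xi\,d\mu_i=\beta(\Xi).
\end{equation}
The maps $\Lop_i$ are continuous from $C^2$ to $C^0$, and $\beta$ is continuous on $C^2$. We complete $\h$ by four zeros. Inequalities between $\Lop\Xi$ and $\h$ are understood componentwise on the seven supports.

Fix $N_0$ such that all supports lie in the balls of radius $N_0$ about the origin. Norms of costs are taken on the \emph{reference cubes}, whose sides are $[-N_0,N_0]$. Let $\Delta_i$ be a fixed common denominator for $\Lop_i$, positive on the support, so that $\Delta_i\Lop_i\Xi$ is a polynomial whenever $\Xi$ is.

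\subsection{Moment constraints satisfied by entropy solutions}

\begin{lemma}\label{feas}
The occupation measures of every control extend to a coagulating solution.
\end{lemma}

\begin{proof}
The kinetic formulation provides $\omega$. To construct $\rho,\rho_T,\kappa$, let $\Phi$ be a potential of $u_0$. Modify $f$ outside a neighborhood of $\Y$ so that it is smooth with $c\le f''\le C$ on $\R$, and let $\tilde f^*$ be its Legendre transform on $\R$. Put $\delta=(R-L)/N$, $a_i=L+i\delta$ and
\[
u^N=\partial_x\min_{0\le i\le N}\Big\{\Phi(a_i)+t\tilde f^*\Big(\frac{x-a_i}{t}\Big)\Big\}.
\]
The function $\xi\mapsto\Phi(\xi)+t\tilde f^*((x-\xi)/t)$ strictly decreases where $(x-\xi)/t>\lambda(\yR)$, and strictly increases where $(x-\xi)/t<\lambda(\yL)$. Hence the minima converge in $\Omega$ to $\Phi^{LR}$. By semiconcavity, $u^N(t)\to u(t)$ almost everywhere in $\Omega_t$ for each $t>0$.

The same monotonicity shows that a minimizing index $i<N$ satisfies $x\le a_{i+1}+t\lambda(\yR)$, and that a minimizing index $i>0$ satisfies $x\ge a_{i-1}+t\lambda(\yL)$. So all shocks of $u^N$ lie in $\Omega$. For $t\ge\tau:=\sqrt\delta$, the values of $u^N$ in $\Omega$ are within $C\tau$ of $\Y$.

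The function $u^N(t)$ consists of centered waves, separated by shocks whose feet are among the $a_i$ and whose masses sum to $R-L$. By strict convexity, an index that minimizes at $(t,x)$ is the only minimizer on the open segment from $(0,a_i)$ to $(t,x)$. Waves can therefore disappear but cannot appear. It follows that the shocks move along $A$, except for finitely many mergers. We decompose a multiple merger into binary ones and set
\[
\rho^N=\int_\tau^T\sum_{\text{shocks at }t}m\,\delta_z\,dt,\qquad
\rho_T^N=\sum_{\text{shocks at }T}m\,\delta_z,\qquad
\kappa^N=\sum t^2(p-r)(r-q)\,\delta_{(t,x,p,r,q)},
\]
the last sum being over the mergers in $(\tau,T]$. A merger of masses $m_1,m_2$ has weight at most $Cm_1m_2$, and it increases $\sum m^2\le(R-L)^2$ by $2m_1m_2$. All three measures thus have bounded mass. A subsequence converges to measures on $\Sh,\Sh_T,\M$.

In a centered wave the foot is constant and $\partial_xu^N=1/(t\lambda'(u^N))$. Therefore
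\[
\int_{\Omega_t}\frac{g_y}{t\lambda'(u^N)}\,dx+\sum_{\text{shocks at }t}[g]=g(t,R,\yR)-g(t,L,\yL).
\]
At $t=T$ this gives \eqref{E3} in the limit. After multiplication by $t$ and integration over $[\tau,T]$, it gives \eqref{E2}. Finally, the sum of $tmW$ over the shocks is $O(\tau)$ at time $\tau$, has derivative $\sum mA(tW)$ between mergers, and jumps by \eqref{cob} at each merger. This gives \eqref{E4}.
\end{proof}

\begin{lemma}\label{slater}
There is a polynomial $\Xi^0$ with $\Lop\Xi^0\ge1$. In particular, the set of coagulating solutions is weak-$*$ compact.
\end{lemma}

\begin{proof}
Order the measures as $\rho_T,\nu_T,\rho,\kappa,\nu,\nu_0,\omega$, and consider in turn the test functions
\[
\gamma=\xi,\quad \gamma=\xi+T\lambda(y),\quad W=1,\quad W=\lambda(p)-\lambda(q),\quad g=\lambda(y),\quad \varphi=1,\quad \varphi=-y^2/2 .
\]
Each gives the integrand $1$ for its own measure, except the fourth, which gives $2\lambda[p,r]\lambda[r,q]>0$. Each gives the integrand $0$ for all later measures. A suitable positive combination is $\Xi^0$, and \eqref{abs} bounds the total mass by $\beta(\Xi^0)$.
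\end{proof}

\subsection{Certificates and absence of a gap}

The converse of Lemma \ref{feas} rests on the following result, proved in Appendix \ref{appA}.

\begin{proposition}[Polynomial certificates]\label{cert}
For $0<\eps\le c$ and every Lipschitz cost with $\|\h\|\le1$, there is a polynomial $\Xi$ of degree at most $\eps^{-C}$ such that
\[
\Lop\Xi\le\h-\eps,\qquad \beta(\Xi)\ge J^*(\h)-C\eps,
\]
and $|\Delta_i\Lop_i\Xi|\le\eps^{-C}$ on the reference cubes.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemmas \ref{feas} and \ref{slater}, the triples of coagulating solutions form a compact convex set that contains all occupation triples. Integrate the certificate of Proposition \ref{cert} against a coagulating solution and let $\eps\to0$. This shows that its cost is at least $J^*(\h)$ for every Lipschitz cost, and by density for every continuous cost. The Hahn--Banach theorem gives (i), and (iii) follows. The pairs $(\nu^u,\nu_T^u)$ form a continuous image of the compact set of normalized potentials. Every point of their closed convex hull is therefore a barycenter, which is (ii).
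\end{proof}

\begin{remark}[Constraints on the control]
Let $y_-\le y_+$ be polynomials that map $\X$ into $\Y$. For Lipschitz costs, the constraint $y_-\le u_0\le y_+$ can be imposed without a gap by restricting the support of $\nu_0$. Indeed, by $L^1$ contraction, adding a large multiple of $\dist(y,[y_-(x),y_+(x)])$ to $h_0$ is an exact penalty, and Theorem \ref{main} applies to the penalized cost.
\end{remark}

\subsection{The Generalized Moment Problem and its relaxations}

In the unknowns $\mu_i/\Delta_i$, the linear problem of Theorem \ref{main}(iii) is a Generalized Moment Problem \cite{Lasserre}, with polynomial data when $\h$ is polynomial. Add the ball constraint of radius $N_0$ to the inequalities that define each support. Let $Q_{i,d}$ be the quadratic module of the $i$-th support, truncated at degree $2d$. The relaxation of order $d$ has as unknowns linear functionals $\ell_i$ on polynomials of degree at most $2d$:
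\begin{equation}\label{sdp}
\begin{array}{lll}
J_d(\h)=&\inf&\sum_i\ell_i(\Delta_i\h_i)\\[2pt]
&\text{s.t.}&\sum_i\ell_i(\Delta_i\Lop_i\Xi)=\beta(\Xi)\quad\text{whenever }\max_i\deg(\Delta_i\Lop_i\Xi)\le2d,\\[2pt]
&&\ell_i\ge0\text{ on }Q_{i,d},\quad i=1,\dots,7.
\end{array}
\end{equation}
This is a semidefinite program with matrices of order $O(d^5)$. Its feasible set does not depend on the cost.

\begin{theorem}[Algebraic convergence]\label{rate}
Let $f$ be a polynomial with $f''>0$ on $\Y$. For every polynomial cost of degree at most $D\ge1$ with $\|\h\|\le1$, and every $\eps\in(0,1)$,
\[
0\le J^*(\h)-J_d(\h)\le\eps\qquad\text{whenever}\quad d\ge(2D/\eps)^C.
\]
In particular, $J^*(\h)-J_d(\h)=O(d^{-1/C})$ for each polynomial cost.
\end{theorem}

\begin{proof}
Lemma \ref{feas} gives $J_d\le J^*$. For the other inequality we use \cite[Theorem 1.7]{BM}. It states that, for a fixed system of inequalities in at least two variables that includes a ball constraint, a polynomial of degree $k$ which is at least $\delta>0$ on the set, and bounded by $1$ in absolute value on the circumscribed cube, belongs to the quadratic module truncated at degree $C(k/\delta)^C$.

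Take $\Xi$ from Proposition \ref{cert}. The polynomials $\Delta_i(\h_i-\Lop_i\Xi)$ have degree at most $D+\eps^{-C}$. They are at least $c\eps$ on the supports and bounded by $\eps^{-C}$ on the cubes. They therefore belong to $Q_{i,d}$ for $d\ge(2D/\eps)^C$. Every feasible point of \eqref{sdp} then has value at least $\beta(\Xi)\ge J^*-C\eps$. It remains to rescale $\eps$.
\end{proof}

\subsection{Interpretation of the moment solutions}

By Lemma \ref{slater} and the usual compactness argument \cite{Lasserre,MWHL}, asymptotically optimal solutions of \eqref{sdp} converge, along subsequences, to the moments of the measures $\mu_i/\Delta_i$ of an optimal coagulating solution.

Suppose that the polynomial $h_0$ is convex in $y$, and let $\mathbb P$ be given by Theorem \ref{main}(ii). In \eqref{E1} take $\varphi=\alpha(t)h_0$, where $\alpha$ decreases from $1$ to $0$ on a shrinking initial interval. Since $u(t)\to u_0$ in $L^1$ for each control, we obtain $\int h_0\,d\nu_0\ge\iint h_0\,d\nu_0^u\,d\mathbb P$. Hence $\int J_\h(u)\,d\mathbb P\le J^*$, and $\mathbb P$-almost every control is globally optimal. If the optimal control is unique, the computed moments of $\nu$ converge to those of its graph, which is the input of the extraction procedure of \cite[Section 3.3]{MWHL}.

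\section{The role of the space dimension}\label{s4}

Let $F:\R\to\R^n$ be a polynomial flux, and consider all $\Y$-valued entropy solutions of $\partial_tu+\operatorname{div}F(u)=0$ on $\T\times\R^n$. For a Lipschitz function $h$ on $\T\times[0,1]^n\times\Y$, put $J_h(u)=\int_\T\int_{[0,1]^n}h(t,x,u)\,dx\,dt$.

\begin{definition}[Semidefinite model]\label{model}
An $\eps$-model of size $r$ consists of an affine section $\mathcal Z$ of the cone of positive semidefinite matrices of order $r$, and a function $\Lambda(h,Z)$, linear in $h$ and affine in $Z$, such that
\[
\Big|\inf_{Z\in\mathcal Z}\Lambda(h,Z)-\inf_uJ_h(u)\Big|\le\eps\|h\|\qquad\text{for all Lipschitz }h.
\]
\end{definition}

A model may use any auxiliary variables, and it need not come from moments. We call $F$ \emph{genuinely nonlinear} if $1,F_1',\dots,F_n'$ are linearly independent. An example is the two-dimensional Burgers flux $(y^2/2,y^3/3)$.

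\begin{theorem}[Dependence on the dimension]\label{dim}
The following statements hold for all small $\eps>0$.
\begin{itemize}
\item[(i)] If $n=1$ and $F''>0$ on $\Y$, there is an $\eps$-model of size at most $\eps^{-C}$.
\item[(ii)] If $n\ge2$ and $F$ is genuinely nonlinear, every $\eps$-model has size at least $\exp(\eps^{-c})$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), choose $\X$ so large that the window $\T\times[0,1]$ lies in $\Omega$ and depends only on the datum in $\X$. Let $\|h\|\le1$. Extend $h$ by nearest-point projection and multiply it by a cutoff in $x$ of slope $1/\eps$. Then take the Bernstein polynomial on the reference cube, of degree $\lceil\eps^{-4}\rceil$ in each variable. These operations are linear in $h$, change $J_h$ by $O(\eps)$, and give a polynomial of norm at most $C/\eps$. By Theorem \ref{rate}, the program \eqref{sdp} with $d=\lceil\eps^{-C}\rceil$ is a $C\eps$-model. Part (ii) is proved in Appendix \ref{appB}.
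\end{proof}

\section{Conclusion}\label{s5}

For a uniformly convex polynomial flux in one space dimension, the information missing from the entropy inequalities is the motion and merging of shocks. Once it is added, optimization over initial data becomes an exact linear problem on measures in at most five variables. Several questions remain open.
\begin{itemize}
\item The exponent given by our proof of Theorem \ref{rate} is very poor, and we report no numerical experiments. The true rate and the accuracy of low orders are unknown.
\item For nonconvex fluxes, discontinuities can emit characteristics, and the forest structure is lost. Our theorems do not cover this case.
\item We have treated initial controls only. With boundary controls, the feet of a shock may lie on the lateral boundary, and the vector field $A$ would have to be modified.
\end{itemize}

\appendix

\section{Proof of Proposition \ref{cert}}\label{appA}

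The proof has four steps. In the first three we assume that $h_0=0$ and that $h,h_T$ are defined everywhere with $C^4$ norm at most $1$. We construct $g,\gamma,W$, with $C^3$ norms at most $\eps^{-C}$ on any fixed cube, such that
\begin{equation}\label{goal}
\Lop(0,g,\gamma,W)\le\h+C\eps,\qquad\beta(0,g,\gamma,W)\ge J^*(\h)-C\eps .
\end{equation}

To leave room for mollification, the first two steps concern an \emph{enlarged problem}. In it, $\X$ and $\Y$ are widened by $\eps^2$ on each side, shock states are allowed up to time $T+\eps^2$, and the terminal time is still $T$. We keep the same letters during these two steps, and all constants are uniform in $\eps$. The value $J'$ of the enlarged problem satisfies $J'\ge J^*-C\eps^2$. This follows from local $L^1$ contraction, after restricting and truncating a control.

\medskip\noindent\textbf{$\bullet$ First step: Dynamic programming}\medskip

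Define
\[
g(t,\xi,y)=\int_{\yL}^y\lambda'(w)\,h(t,\xi+t\lambda(w),w)\,dw,\qquad \ell(z)=-t[g].
\]
Then $g_y/\lambda'=h$, and $tg(t,\xi,y)$ is the integral of $h$ at time $t$ over the part of the fan at $\xi$ between the values $\yL$ and $y$. For a potential $\Phi$ on $[a,b]$, put
\[
I_t(a,b)=\int_0^t\int_{a+s\lambda(\yL)}^{b+s\lambda(\yR)}h(s,x,u^{ab})\,dx\,ds,\qquad j_t(a,b;\Phi)=I_t(a,b)-I_t(b,b).
\]

We first record a \emph{splitting property}. Suppose that $\xi$ minimizes \eqref{HL} at $(t,\xi+t\lambda(y))$ for some $y\in\Y$. By convexity of $f^*$, it minimizes along the whole segment from $(0,\xi)$ to that point. For $\xi_1<\xi_2$, the function $x\mapsto f^*((x-\xi_2)/s)-f^*((x-\xi_1)/s)$ is nonincreasing. Hence, at times $s\le t$, we have $u^{ab}=u^{a\xi}$ and $u^{\xi b}=u^{\xi\xi}$ to the left of the segment. To the right of it, $u^{ab}=u^{\xi b}$ and $u^{a\xi}=u^{\xi\xi}$. Consequently
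\begin{equation}\label{split}
j_t(a,b;\Phi)=j_t(a,\xi;\Phi)+j_t(\xi,b;\Phi).
\end{equation}

For $z\in\Sh$, let $\mathcal A(z)$ be the set of potentials on $[a,b]$ with $\Phi\ge\Theta_{t,x}$ and equality at $a$ and $b$. It contains $\Theta_{t,x}$. Up to an additive constant, membership means that both feet minimize at $(t,x)$. For $t>0$, this is equivalent to saying that $u^{ab}(t)$ is the fan at $a$ to the left of $x$ and the fan at $b$ to the right. One direction is the splitting property. The other holds because $\Phi^{ab}=\Phi^{aa}$ far to the left and $\Phi^{ab}=\Phi^{bb}$ far to the right.

The two value functions are
\begin{align*}
V(z)&=\min_{\Phi\in\mathcal A(z)}j_t(a,b;\Phi),\\
G(\xi,y)&=\min_\Phi\Big\{j_T(L,\xi;\Phi)+\int_{L+T\lambda(\yL)}^{x}h_T\big(x',u^{L\xi}(T,x')\big)\,dx'\Big\}.
\end{align*}
In the second line, $(\xi,y)\in\X\times\Y$, $x=\xi+T\lambda(y)$, and $\Phi$ ranges over the potentials on $[L,\xi]$ with $\Phi\ge\Theta_{T,x}$ and equality at $\xi$. For $y=\yR$ this condition only fixes an additive constant. Hence
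\begin{equation}\label{ends}
G(L,\yL)=0,\qquad G(R,\yR)=J'-\int_0^Tt\,g(t,R,\yR)\,dt .
\end{equation}

\begin{lemma}[Bellman inequalities]\label{dp}
The functions $V$ and $G$ are $\frac12$-H\"older with constant $C$. Moreover:
\begin{itemize}
\item[(a)] $V(p,q)\le V(p,r)+V(r,q)$ on $\M$;
\item[(b)] $V-\int\ell\,dt$ is nonincreasing along the trajectories of $A$ in $\Sh\cap\{m>0\}$;
\item[(c)] $G(b,q)-G(a,p)\le V$ on $\Sh_T$;
\item[(d)] $G_y\le T\lambda'(y)\,h_T(\xi+T\lambda(y),y)$ in the sense of distributions.
\end{itemize}
\end{lemma}

\begin{proof}
Extend $\Phi\in\mathcal A(z)$ to $\R$ with slopes $\yL$ and $\yR$. For another state $z'$, consider the potential
\[
\min\big\{\max(\Phi,\Theta_{t',x'}),\,P_{a'},\,P_{b'}\big\},\qquad P_{\xi}(\cdot)=\Theta_{t',x'}(\xi)+\max_{y\in\Y}y\,(\cdot-\xi).
\]
Its restriction to $[a',b']$ belongs to $\mathcal A(z')$. It equals $\Phi$ when $z'=z$, and it is Lipschitz in $z'$ for the supremum norm. The extension of that restriction is therefore within $C|z-z'|$ of $\Phi$. By \eqref{stab}, $V(z')\le V(z)+C|z-z'|^{1/2}$. The same argument, with a single function $P_\xi$, applies to $G$.

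For (a) and (c), concatenate two optimal potentials. They agree at the common foot, which minimizes at the shock point, so the splitting property and \eqref{split} apply.

For (d), if the right endpoint $\xi$ minimizes at $(T,x)$, it also minimizes at every $x'>x$, and the solution there is the fan at $\xi$. So a potential admissible for $y$ remains admissible, up to a constant, for larger $y$. Its cost increases by the integral of the right side of (d).

For (b), let $z(t)$ be a trajectory on $[t_1,t_2]$, and let $\Phi\in\mathcal A(z(t_1))$ be optimal. The fans at $a$ and $b$, joined along $x(t)$, form an entropy solution on this time interval. By uniqueness it is $u^{ab}$. Thus $\Phi\in\mathcal A(z(t_2))$ up to a constant, and $\frac{d}{dt}j_t(a,b;\Phi)=tg(t,a,p)-tg(t,b,q)=\ell$.
\end{proof}

\noindent\textbf{$\bullet$ Second step: Comparison with a compression wave}\medskip

The potential $\Theta_{t,x}$ generates a compression wave that focuses at $(t,x)$. Its datum is $y_\xi=\lambda^{-1}((x-\xi)/t)$ for $\xi\in[a,b]$. Let $V_0(z)=j_t(a,b;\Theta_{t,x})$. The slice at time $s<t$ contributes to $V_0$ the amount
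\[
sg(s,a,p)-sg(s,b,q)+\int_a^bh\,\Big(1+s\lambda'(y_\xi)\frac{dy_\xi}{d\xi}\Big)d\xi=\int_a^b\big(h-s\,g_\xi(s,\xi,y_\xi)\big)\,d\xi .
\]
Here $h$ is evaluated at $(s,\xi+s\lambda(y_\xi),y_\xi)$, and we used $g_y=\lambda'h$. At $s=t$ the left side equals $\ell$. Put
\[
k(t,\xi,y)=\int_0^t\big(h(s,\xi+s\lambda(y),y)-s\,g_\xi(s,\xi,y)\big)\,ds .
\]
Then $\ell=\int_a^bk_t(t,\xi,y_\xi)\,d\xi$ and
\begin{equation}\label{V0}
V_0=\int_a^bk(t,\xi,y_\xi)\,d\xi=Z(t,x,p)-Z(t,x,q),
\end{equation}
where $Z(t,x,y)=\int_{\yL}^yk(t,x-t\lambda(w),w)\,t\lambda'(w)\,dw$. In particular $V_0$ is additive under mergers. Since $k/t$ is of class $C^3$, so is $V_0/(tm)$ near $\Sh$, including at $t=0$ and $p=q$.

Differentiating \eqref{V0} along $A$, with the feet fixed, gives
\[
\Sigma:=AV_0-\ell=\int_q^pk_y(t,x-t\lambda(y),y)\,(\sigma-\lambda(y))\,dy .
\]
This function is Lipschitz. Since $|k_y|\le Ct$,
\begin{equation}\label{Sig}
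|\Sigma|\le Ct(p-q)^2\le Cm\min(1,m/t).
\end{equation}

The difference $E=V_0-V$ is nonnegative, $\frac12$-H\"older and superadditive under mergers. By Lemma \ref{dp}(b), $E-\int\Sigma\,dt$ is nondecreasing along $A$. Moreover,
\begin{equation}\label{thin}
E\le Cm^{3/2}.
\end{equation}
Indeed, by the splitting property, two potentials in $\mathcal A(z)$ give the same solution outside the triangle with vertices $(0,a)$, $(0,b)$, $(t,x)$. At time $s$ this triangle has width at most $m$. By \eqref{HL}, the two solutions differ there by at most $C\min(1,m/s)\le C(m/s)^{1/2}$.

\medskip\noindent\textbf{$\bullet$ Third step: Truncation and smoothing}\medskip

The errors in \eqref{goal} are measured after division by $m$. Before mollifying $E$, we therefore make it vanish on small shocks. Let
\[
E_1=(E+\eps m^2-\eps^5)_+,\qquad\theta(t)=C_1\eps^2\log(1+t/\eps^2).
\]
The function $E_1$ is superadditive, because $s\mapsto(s-\eps^5)_+$ is nondecreasing and superadditive on $[0,\infty)$. By \eqref{thin}, it vanishes for $m\le\eps^4$. We extend it by zero to $t\le0$ and to $p\le q$. Being nonnegative and superadditive, it is nondecreasing in $p$ and nonincreasing in $q$.

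By \eqref{Sig}, we can fix $C_1$ so that $\Sigma\le m\theta'$ whenever $m\le\eps^2$. Note that $0\le\theta\le C\eps$. We claim that
\begin{equation}\label{AE}
AE_1\ge\Sigma-m\theta'
\end{equation}
in distributions, in the interior of the enlarged set of shock states. Along a trajectory $m$ is constant. Where $E_1>0$, the lower right Dini derivative of $E_1$ is at least $\Sigma$. Where $E_1=0$, this derivative is nonnegative, and $m\le\eps^2$. In both cases it is at least $\Sigma-m\theta'$. Since $E_1$ is continuous, \eqref{AE} follows.

From now on $\Sh,\Sh_T,\M$ denote the original sets again. Put $\eta=\eps^{30}$. Let $\chi_\eta$ be a product of copies of one nonnegative smooth mollifier supported in $[-\eta,\eta]$. The function $\tilde E=E_1*\chi_\eta$ is defined on the $\eps^3$-neighborhood of $\Sh$, and it vanishes where $m\le3\eps^4/4$. Set
\[
\tilde V=V_0-\tilde E-m\theta,\qquad W=\tilde V/(tm).
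\]
Then $W$ has $C^3$ norm at most $\eps^{-C}$ on this neighborhood. By continuity, it suffices to check the inequalities on $\rho,\rho_T,\kappa$ where all the masses involved are positive.

\emph{Mergers.} We show that $\tilde E$ is superadditive on $\M$. If $p-r>2\eta$ and $r-q>2\eta$, average the inequality for $E_1$ over independent shifts of $t,x,p,r,q$. These shifts preserve the order of the three states. If $p-r\le2\eta$, then $\tilde E(p,r)=0$, and $\tilde E(p,q)\ge\tilde E(r,q)$ by monotonicity. The case $r-q\le2\eta$ is symmetric. Hence $\tilde V$ is subadditive, and \eqref{cob} gives $BW\le0$.

\emph{Transport.} We use Friedrichs' commutator estimate. Let $e$ be $\frac12$-H\"older with constant $C$. Suppose that $v\cdot\nabla e\ge s$ in distributions near the support of $\chi_\eta(z-\cdot)$, where $v$ and $s$ are $\Lambda$-Lipschitz. Then
\begin{equation}\label{comm}
v(z)\cdot\nabla(e*\chi_\eta)(z)\ge s(z)-C\Lambda\eta^{1/2}.
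\end{equation}
This holds because the left side differs from $((v\cdot\nabla e)*\chi_\eta)(z)$ by
\[
\int\big(e(z')-e(z)\big)\Big[(v(z)-v(z'))\cdot\nabla\chi_\eta(z-z')+\operatorname{div}v(z')\,\chi_\eta(z-z')\Big]dz'.
\]
If $m\ge\eps^4/2$, then $t$ and $p-q$ are at least $c\eps^4$. So \eqref{comm} applies to \eqref{AE} with $\Lambda=C\eps^{-8}$, and the error is $C\eps^7\le\eps m$. If $m<\eps^4/2$, then $A\tilde E=0\ge\Sigma-m\theta'$. In both cases $A\tilde V\le\ell+\eps m$. Since $Am=0$, this reads
\[
A(tW)+t[g]/m\le\eps\qquad\text{on }\Sh.
\]

\emph{Terminal time.} Put $\Gamma(x,y)=G(x-T\lambda(y),y)+Z(T,x,y)$ and $\tilde\Gamma=\Gamma*\chi_\eta$. Define $\gamma$ by
\[
\gamma(x-T\lambda(y),y)=\tilde\Gamma(x,y)-Z(T,x,y).
\]
By Lemma \ref{dp}(c), $\Gamma(x,p)-\Gamma(x,q)\ge E\ge0$. Thus $\Gamma$ and $\tilde\Gamma$ are nondecreasing in $y$. We claim that
\[
\tilde\Gamma(x,p)-\tilde\Gamma(x,q)\ge\tilde E-C\eps m\qquad\text{on }\Sh_T .
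\]
For $m<\eps^4/2$ this follows from monotonicity, since $\tilde E=0$. For larger $m$ it follows from $E\ge E_1-\eps m^2$, since mollification changes $\Gamma$ and $E_1$ by at most $C\eta^{1/2}\le\eps m$. The claim gives $[\gamma]\le\tilde V+C\eps m$, that is, $[\gamma]/m-TW\le C\eps$.

Next, apply \eqref{comm} to $-\Gamma$ and the field $T\lambda'(y)\partial_x+\partial_y$. With Lemma \ref{dp}(d), this gives $\gamma_y/(T\lambda')\le h_T+C\eps$ on $\K_T$.

We have now checked all the inequalities in \eqref{goal}, since $g_y/\lambda'=h$ and $\varphi=0$. The original and enlarged endpoints differ by $\eps^2$, and $G$ is $\frac12$-H\"older. Hence \eqref{ends} gives $\beta(0,g,\gamma,W)=J'+O(\eps)\ge J^*-C\eps$. Cutoffs at scale $c\eps^3$ extend $\gamma$ and $W$ to the whole space, with $C^3$ norms at most $\eps^{-C}$. This proves \eqref{goal}.

\medskip\noindent\textbf{$\bullet$ Fourth step: General costs and polynomial approximation}\medskip

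Statement \eqref{goal} extends to Lipschitz $h,h_T$ whose norms are bounded by a fixed power of $1/\eps$. Indeed, mollify them with uniform error $\eps$, so that their $C^4$ norms are at most $\Lambda=\eps^{-C}$. Apply \eqref{goal} to the cost divided by $\Lambda$, with accuracy $\eps/\Lambda$, and multiply back.

Now let $\|\h\|\le1$, with $h_0$ arbitrary. The convex envelope $h_0^{**}$ in $y\in\Y$ is Lipschitz. It extends to a Lipschitz function that is convex in $y\in\R$. By mollification we obtain $\zeta(x,y)$, convex in $y$ and within $C\eps$ of $h_0^{**}$, with bounded gradient. Let $\alpha$ decrease smoothly from $\alpha(0)=1$ to $0$ on $[0,\eps]$, vanish afterwards, and have $j$-th derivative $O(\eps^{-j})$. Put
\[
\varphi=\alpha(t)\zeta(x,y),\qquad\hat h=h-\varphi_t-\psi_x .
\]
Then $\varphi(0,\cdot)\le h_0+C\eps$, $\varphi(T,\cdot)=0$ and $-\varphi_{yy}\le0$. The right side of \eqref{E1} is $O(\eps)$. An integration by parts in the definition of $\psi$ gives $|\psi_x|\le C\alpha$. For every control, therefore,
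\[
J_{(0,\hat h,h_T)}(u)=\int_0^\eps(-\alpha'(s))\Big[\int_\X h_0^{**}(x,u(s,x))\,dx+J_{(0,h,h_T)}(u)\Big]ds+O(\eps).
\]

For $s\le\eps$, let $v$ be the solution with control $u(s,\cdot)|_\X$. By $L^1$ contraction, $\|v(t)-u(s+t)\|_{L^1}\le C\eps$. Also $\|u(T+s)-u(T)\|_{L^1}\le C\eps$, because $u(T)$ has variation at most $C$. Since $h$ and $h_T$ are Lipschitz, the bracket is at least
\[
J_{(h_0^{**},h,h_T)}(v)-C\eps\ge J^*(\h)-C\eps .
\]
Thus $J^*(0,\hat h,h_T)\ge J^*(\h)-C\eps$. Combining $\varphi$ with the functions $g,\gamma,W$ for the cost $(0,\hat h,h_T)$, we get $\Xi$ with $\Lop\Xi\le\h+C\eps$ and $\beta(\Xi)\ge J^*(\h)-C\eps$.

Finally, fix a cube that contains every point at which the numerators $\Delta_i\Lop_i$ evaluate the test functions, as their arguments range over the reference cubes. On it $\Xi$ has $C^3$ norm at most $\eps^{-C}$. Bernstein polynomials of degree $\eps^{-C}$ approximate $\Xi$ there within $\eps$ in $C^2$. Subtracting $C\eps\,\Xi^0$, with $\Xi^0$ from Lemma \ref{slater}, gives the required certificate. \qed

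\section{Proof of Theorem \ref{dim}(ii)}\label{appB}

The notation of this appendix is independent of the previous one. We store bits in small bumps, read their products from collisions, and obtain the correlation polytope from a model.

By an affine change of $y$ and a Galilean transformation, assume that $\Y=[0,1]$ and $F(0)=F'(0)=0$. By translation and hyperbolic scaling, a cost supported in $[0,1]\times[-2,k+2]^n$ corresponds to a cost on the original window, with norm multiplied by at most $(Ck)^{n+2}$. We work in these scaled variables. Let $\mathcal G=\{0,\dots,k-1\}^2\times\{0\}^{n-2}$ be the square grid, and let $Q_i=i+(0,1)^n$.

\medskip\noindent\textbf{$\bullet$ First step: Storing and reading bits}\medskip

Let $e$ be one of the first two basis vectors, and let $x_e$ be the center of the face between $Q_0$ and $Q_e$. Consider the two planar Riemann solutions across this face, with states $1|0$ and $0|1$. They cannot both take only the values $0$ and $1$. Otherwise both jumps would be admissible, and $F\cdot e$ would be affine on $[0,1]$.

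By self-similarity, there is a smooth $\chi_e\ge0$, compactly supported in $0<t<1$ and with cone of dependence above the ball $B(x_e,1/4)$, such that
\[
\Psi_e(u)=\iint\chi_e\,u(1-u)\,dx\,dt
\]
is positive on one of these two solutions. Write $\Psi_e(s,s')$ for its value on the solution with datum $s1_{Q_0}+s'1_{Q_e}$. Then $\Psi_e(0,0)=\Psi_e(1,1)=0$, and so
\begin{equation}\label{mixed}
\Psi_e(1,1)-\Psi_e(1,0)-\Psi_e(0,1)+\Psi_e(0,0)\neq0 .
\end{equation}

By $L^1$ contraction, \eqref{mixed} persists when the indicators are replaced by translates of a function $w_0$ close to $1_{Q_0}$ in $L^1$. Fix such a $w_0\in C^2(\R^n;[0,1])$ that vanishes outside an open cube $D\Subset Q_0$ and satisfies $w_0\ge c\,\dist(\cdot,\partial D)^{3n}$ in $D$. For small $\tau>0$, its solution $w$ is $C^2$ up to time $6\tau$. Since $w=w_0(x-tF'(w))$ and $F'(0)=0$, we may also assume that $w_0/2\le w\le2w_0$ up to that time. We take $\tau$ so small that both functions $\chi_e$ vanish for $t\le6\tau$.

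For $s\in\{0,1\}^{\mathcal G}$, let $u^s$ be the solution with datum $\sum_is_iw_0(\cdot-i)$. Up to time $6\tau$ it equals $\sum_is_iw(t,\cdot-i)$. A normalized smooth average of $u$ near the center of $Q_i$, over times in $(5\tau,6\tau)$, gives a cost $O_i$ with $O_i(u^s)=s_i$. For adjacent $i,j$, \eqref{mixed} gives a linear combination $O_{ij}$ of $O_i$, $O_j$ and a translate of $\Psi_e$ with $O_{ij}(u^s)=s_is_j$. These costs have bounded norms. For small $\tau$, each has its cone of dependence above the one or two closed cubes concerned.

\medskip\noindent\textbf{$\bullet$ Second step: A penalty that forces bits}\medskip

Let $\bar w=\sum_{i\in\mathcal G}w(t,\cdot-i)$ and $q(y)=\int_0^yvF'(v)\,dv$. Let $\zeta\ge0$ be a smooth cutoff, supported in $(0,6\tau)\times(-2,k+2)^n$ and equal to $1$ on $[\tau,4\tau]\times[-1,k+1]^n$. Define the cost
\[
P(u)=\iint\zeta\,u^2(u-\bar w)^2+\iint\big(\zeta_t\,u^2/2+\nabla\zeta\cdot q(u)\big).
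\]
The second integral equals $\int\zeta\,d\omega$, where $\omega\ge0$ is the kinetic defect measure of $u$. Hence $P\ge0$ on entropy solutions, and $P(u^s)=0$.

\begin{lemma}\label{rigid}
There is $\alpha\in(0,1)$ such that, for every entropy solution $u$ with values in $[0,1]$, some $s\in\{0,1\}^{\mathcal G}$ satisfies
\[
|O_i(u)-s_i|+|O_{ij}(u)-s_is_j|\le CP(u)^\alpha\qquad\text{for all adjacent }i,j.
\]
The constants do not depend on $k$.
\end{lemma}

\begin{proof}
Let $I=(2\tau,3\tau)$ and $P(u)\le\delta$, where we may assume that $\delta>0$ is small. By local $L^1$ contraction and translation, it suffices to find $s_0\in\{0,1\}$ with $\|u-s_0w\|_{L^1(I\times Q_0)}\le C\delta^\alpha$.

Put $\theta=1_{\{u>w/2\}}$. Then $|u-\theta w|=\min(u,|u-w|)$, and its $L^1$ norm on $(\tau,4\tau)\times Q_0$ is at most $C\delta^{1/4}$. For small $r$, let $D_r$ be the set of points of $D$ at distance more than $r$ from $\partial D$. On $(\tau,4\tau)\times D_r$ we have $w\ge v:=cr^{3n}$.

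For $j=0,\dots,n$, there is a smooth entropy pair $\mathbf e_j=(\eta_j,q_j)$, not necessarily convex, that vanishes at $0$, equals the $j$-th basis vector of $\R^{1+n}$ on $[v,1]$, and has $C^2$ norm at most $r^{-C}$. Indeed, the polynomials $1,F_1',\dots,F_n'$ are independent. By scaling, any fixed linear functional on their span is represented by a smooth density $\eta_j'$ supported in $(0,v)$, with $C^1$ norm at most $v^{-C}$.

On $(\tau,4\tau)\times D_r$, the field $\mathbf e_j(\theta w)$ is $\theta$ times the $j$-th basis vector. The measure $\operatorname{div}_{t,x}\mathbf e_j(u)=-\int\eta_j''\,d\omega$ has mass at most $r^{-C}\delta$ there. Thus $\partial_j\theta$ is the sum of a measure and the divergence of an $L^1$ field, both of norm at most $r^{-C}\delta^{1/4}$. The mollification $\theta_\varrho$ at a scale $\varrho\le r$ therefore satisfies
\[
\|\nabla_{t,x}\theta_\varrho\|_{L^1(I\times D_{2r})}\le r^{-C}\delta^{1/4}/\varrho .
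\]

For every unit vector $(\xi_0,\xi)$, genuine nonlinearity gives
\[
|\{y\in[-1,1]:|\xi_0+\xi\cdot F'(y)|\le\sigma\}|\le C\sigma^{1/\deg F}.
\]
Under this condition, the regularity theorem of \cite{LPT} bounds $u$ in $W^{b,1}_{\rm loc}(\{t>0\})$ for some $b\in(0,1)$, uniformly over solutions with values in $[0,1]$. Since $\theta$ is close to $u/w$ in $L^1$,
\[
\|\theta-\theta_\varrho\|_{L^1(I\times D_{2r})}\le r^{-C}(\varrho^b+\delta^{1/4}).
\]

Take $\varrho=\delta^{1/8}$ and $r=\delta^\alpha$, with $\alpha$ small. By Poincar\'e's inequality on the box $I\times D_{2r}$, the function $\theta$ is within $C\delta^\alpha$ of a constant in $L^1$. Since $\theta$ takes only the values $0$ and $1$, rounding this constant to $s_0\in\{0,1\}$ at most doubles the error. Finally, $w$ vanishes outside $D$, and $D\setminus D_{2r}$ has measure $O(r)$.
\end{proof}

\noindent\textbf{$\bullet$ Third step: Reduction to the correlation polytope}\medskip

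Let $\COR_N$ be the convex hull of the vectors $(x_ax_b)_{a\le b}$ with $x\in\{0,1\}^N$. Distances are taken in the maximum norm. We use a standard planar encoding, in the spirit of \cite{AFHMS}. For some $k\le N^C$, there are grid vertices $i(a,b)$ and an integer-valued function $\Pi\ge0$ on $\{0,1\}^{\mathcal G}$ with two properties:
\begin{itemize}
\item $\Pi$ is a combination of $1$, the $s_i$ and the products $s_is_j$ of adjacent bits, with coefficients bounded by $N^C$;
\item on $\{\Pi=0\}$, the vector $(s_{i(a,b)})$ ranges exactly over the vertices of $\COR_N$.
\end{itemize}
To construct $\Pi$, compute the products by a planar circuit of NAND gates of polynomial size \cite{McColl}. Give a gate with inputs $x,y$ and output $1-z$ the penalty $xy-2(x+y)z+3z$, which is zero when $z=xy$ and positive otherwise. The graph of the quadratic terms is planar, so it is a minor of a grid of polynomial size \cite{RST}. Add a penalty $N^C(s_i-s_j)^2$ on each contracted edge.

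Consider the costs
\[
X_{ab}(u)=O_{i(a,b)}(u),\qquad H(u)=\Pi(O(u))+N^{C_1}P(u),
\]
where $\Pi(O(u))$ is obtained by replacing $s_i$ and $s_is_j$ by $O_i(u)$ and $O_{ij}(u)$. Put $\delta=N^{-6}$. With $s$ from Lemma \ref{rigid} and $C_1$ large,
\begin{equation}\label{cor}
\dist(X(u),\COR_N)\le\Pi(s)+CP^\alpha\le\Pi(O(u))+N^CP^\alpha\le H(u)+\delta .
\end{equation}
By convexity, the resulting inequality holds on the convex hull $\mathcal C$ of the points $(X(u),H(u))$. The solutions $u^s$ show that $\mathcal C$ contains $\COR_N\times\{0\}$.

Now take an $\eps$-model of size $r$, with $\eps\le N^{-C_2}$ and $C_2$ large. The costs $X_{ab}$ and $H$ have norm at most $N^C$ on the original window. Their values under $\Lambda$ map $\mathcal Z$ onto a convex set $\mathcal K$. On the unit ball of $\ell^1$, the support functions of $\mathcal K$ and $\mathcal C$ differ by at most $\delta/2$. So the Hausdorff distance between these sets is at most $\delta/2$. By \eqref{cor}, the set
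\[
K=\{X:\ (X,H)\in\mathcal K\text{ for some }H\le\delta\}
\]
is within Hausdorff distance $4\delta$ of $\COR_N$.

The vertices of $\COR_N$ with $\sum x_a\le2$ span a simplex that contains a ball of radius $cN^{-4}$. Dilate $K$ about the center of this ball by the factor $1+CN^{-2}$. The resulting set $K'$ contains $\COR_N$ and lies within $CN^{-2}$ of it. It is an affine image of a section of the positive semidefinite cone of order $r+1$.

Let $N=m^7$ with $m$ odd and large, and define on $\{0,1\}^m$
\[
\phi(x)=m^{-2}\Big(\big(\textstyle\sum_ax_a-m/2\big)^2-1/8\Big),\qquad \frac1{8m^2}\le\phi\le1 .
\]
For each subset $S$ of $m$ indices, $\phi(x_S)$ is an affine function of $(x_ax_b)$ whose linear part has $\ell^1$ norm at most $2$. This affine function is therefore nonnegative on $K'$. By the factorization theorem for semidefinite lifts \cite{FGPRT}, the matrix $M=(\phi(x_S))_{S,x}$ has positive semidefinite rank at most $r+2$.

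We conclude with two results of \cite[Theorem 3.8 and Section 5.1]{LRS}. A pseudo-density of degree $d$ is a function $\mathsf D$ on $\{0,1\}^m$ with uniform mean $\mathbb E\,\mathsf D=1$ and with $\mathbb E\,\mathsf Dp^2\ge0$ whenever $\deg p\le d/2$. First, for odd $m\ge3$ there is one of degree $m$ with $\|\mathsf D\|_\infty\le m^{3/2}$ and $\mathbb E\,\mathsf D(\sum_ax_a-m/2)^2=0$. Second, if $0\le\phi\le1$, $N\ge2m$, and $\mathbb E\,\mathsf D\phi<-\sigma$ for some $\sigma\in(0,1]$ and a pseudo-density of degree $d$, then
\[
\operatorname{rank}_{\rm psd}M\ge\Big(\frac{c\,\sigma N}{d\,m^2\|\mathsf D\|_\infty\log N}\Big)^{d/4}\Big(\frac{\sigma}{\|\mathsf D\|_\infty}\Big)^{3/2}\sqrt{\mathbb E\,\phi}.
\]
With $d=m$ and $\sigma=1/(9m^2)$, this gives $r+2\ge(c\sqrt m/\log m)^{m/4}m^{-C}\ge2^m$ for large $m$. The largest odd $m$ with $\eps\le m^{-7C_2}$ yields $r\ge\exp(\eps^{-c})$. \qed

\begin{thebibliography}{99}
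\small
\bibitem{AFHMS} P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, J. Seif. Extension complexity of the correlation polytope. \emph{Oper. Res. Lett.} 47, 2019.
\bibitem{AGG} Adimurthi, S. S. Ghoshal, G. D. Veerappa Gowda. Finer analysis of characteristic curves and its application to shock profile, exact and optimal controllability of a scalar conservation law with strict convex flux. arXiv:1104.2421.
\bibitem{BM} L. Baldi, B. Mourrain. On the effective Putinar's Positivstellensatz and moment approximation. \emph{Math. Program.} 200, 2023. arXiv:2111.11258.
\bibitem{CMNS} C. Cardoen, S. Marx, A. Nouy, N. Seguin. A moment approach for entropy solutions of parameter-dependent hyperbolic conservation laws. arXiv:2307.10043.
\bibitem{CPZ} C. Castro, F. Palacios, E. Zuazua. An alternating descent method for the optimal control of the inviscid Burgers equation in the presence of shocks. \emph{Math. Models Methods Appl. Sci.} 18, 2008.
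\bibitem{CHMS} S. P. Chhatoi, D. Henrion, S. Marx, N. Seguin. Optimizing quasi-dissipative evolution equations with the moment-SOS hierarchy. arXiv:2412.07361.
\bibitem{CP} R. M. Colombo, V. Perrollaz. Initial data identification in conservation laws and Hamilton--Jacobi equations. arXiv:1903.06448.
\bibitem{Dafermos} C. M. Dafermos. \emph{Hyperbolic Conservation Laws in Continuum Physics}. Springer, 4th edition, 2016.
\bibitem{DiPerna} R. J. DiPerna. Measure-valued solutions to conservation laws. \emph{Arch. Ration. Mech. Anal.} 88, 1985.
\bibitem{FGPRT} H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson, R. R. Thomas. Positive semidefinite rank. \emph{Math. Program.} 153, 2015.
\bibitem{FKMT} U. S. Fjordholm, R. K\"appeli, S. Mishra, E. Tadmor. Construction of approximate entropy measure-valued solutions for hyperbolic systems of conservation laws. \emph{Found. Comput. Math.} 17, 2017.
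\bibitem{FLM} U. S. Fjordholm, S. Lanthaler, S. Mishra. Statistical solutions of hyperbolic conservation laws: foundations. \emph{Arch. Ration. Mech. Anal.} 226, 2017.
\bibitem{Glimm} J. Glimm. Solutions in the large for nonlinear hyperbolic systems of equations. \emph{Comm. Pure Appl. Math.} 18, 1965.
\bibitem{KR} D. C. Kaspar, F. Rezakhanlou. Scalar conservation laws with monotone pure-jump Markov initial conditions. arXiv:1502.04795.
\bibitem{KHL} M. Korda, D. Henrion, J. B. Lasserre. Moments and convex optimization for analysis and control of nonlinear partial differential equations. arXiv:1804.07565.
\bibitem{KRZ} M. Korda, R. Rios-Zertuche. The gap between a variational problem and its occupation measure relaxation. arXiv preprint, 2022.
\bibitem{Lasserre} J. B. Lasserre. \emph{Moments, Positive Polynomials and Their Applications}. Imperial College Press, 2010.
\bibitem{LHPT} J. B. Lasserre, D. Henrion, C. Prieur, E. Tr\'elat. Nonlinear optimal control via occupation measures and LMI-relaxations. \emph{SIAM J. Control Optim.} 47, 2008.
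\bibitem{LFFHK} C. Lebarb\'e, \'E. Flayac, M. Fourni\'e, D. Henrion, M. Korda. Concentration of measure-valued solutions for semilinear parabolic equations. arXiv:2605.23678.
\bibitem{LRS} J. R. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{Proc. STOC}, 2015. arXiv:1411.6317.
\bibitem{LPT} P.-L. Lions, B. Perthame, E. Tadmor. A kinetic formulation of multidimensional scalar conservation laws and related equations. \emph{J. Amer. Math. Soc.} 7, 1994.
\bibitem{MWHL} S. Marx, T. Weisser, D. Henrion, J. B. Lasserre. A moment approach for entropy solutions to nonlinear hyperbolic PDEs. arXiv:1807.02306.
\bibitem{McColl} W. F. McColl. Planar crossovers. \emph{IEEE Trans. Comput.} 30, 1981.
\bibitem{MS} G. Menon, R. Srinivasan. Kinetic theory and Lax equations for shock clustering and Burgers turbulence. \emph{J. Stat. Phys.} 140, 2010.
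\bibitem{RST} N. Robertson, P. Seymour, R. Thomas. Quickly excluding a planar graph. \emph{J. Combin. Theory Ser. B} 62, 1994.
\bibitem{Vinter} R. Vinter. Convex duality and nonlinear optimal control. \emph{SIAM J. Control Optim.} 31, 1993.
\end{thebibliography}

\end{document}
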